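# CONSISTENCY OF WAVELET REGRESSION ESTIMATORS UNDER AN UNKNOWN BIAS: A NECESSARY AND SUFFICIENT CONDITION

Claude

*Autonomous unpublished manuscript*

With a known biasing function, Guo and Kou obtain consistent wavelet regression from biased data without assuming smoothness. This paper treats a bias that is an unknown function of the response, in models that are identified by the distribution of the covariate. We determine all Borel classes of biases for which a consistent regression estimator exists. The inverse biases must either be uniformly integrable or share a rate of wavelet approximation, and in both cases a wavelet estimator is consistent. In particular, no estimator is consistent for all identified models whose bias is continuous and bounded away from zero and infinity. We also show that nonparametric instrumental regression has no universally consistent estimator.

*AMS 2020 Subject Classification:* 62G08, 62G20, 62D10, 42C40.

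*Key words:* consistency, regression estimation, unknown bias, identification, wavelets.

## 1. INTRODUCTION

We observe independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$, each with density

$$f(x,y)=\frac{\omega(y)g(x,y)}{\mu},\qquad (x,y)\in\mathbb R^d\times[0,1].\tag{1}$$

Here $g$ is the density of a pair $(U,V)$ in the population, the function $\omega>0$ describes how selection depends on the response, and $\mu=\mathbb E\,\omega(V)<\infty$. The density $h$ of $U$ is known. Given a bounded measurable function $\rho$, we wish to recover

$$r(x)=\mathbb E\big(\rho(V)\mid U=x\big).\tag{2}$$

For known $\omega$, which may then depend on $x$ as well, Chesneau and Shirazi [6] and Kou and Liu [11] give convergence rates of wavelet estimators over Besov spaces. Guo and Kou [9] discard smoothness and ask only for consistency. They assume $\omega\sim1$, meaning that $\omega$ lies between two positive constants. In practice, however, $\omega$ is seldom known. A register may give the sizes of all farms in a country, while a farm's willingness to report its yield depends on that yield in an unknown way. The aim of this paper is to find out exactly when consistency survives the loss of $\omega$.

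We assume throughout that $1/\omega$ is integrable and that the density $f_Y$ of $Y_1$ is bounded and almost everywhere positive. Both properties hold if $f_Y\sim1$. Put

$$w=\frac{1/\omega}{\|1/\omega\|_1},\qquad Tv(x)=\int_0^1f(x,y)v(y)\,dy,\qquad \kappa(v)=\int_0^1vf_Y .$$

We call $w$ the *weight*. The operator $T$ is bounded from $L^1[0,1]$ to $L^1(\mathbb R^d)$, and

$$Tw=\kappa(w)h,\qquad T(\rho w)=\kappa(w)\,rh.\tag{3}$$

Since $h$ is known, the first relation is an integral equation for $w$. The model is *complete* if $T$ is injective on $L^1[0,1]$. In that case $f$ and $h$ determine $w$, $g$ and $r$. More generally, $r$ is *identified* if $T(\rho v)=rh$ for every nonnegative $v\in L^1[0,1]$ with $Tv=h$.

This model is studied under the names of nonignorable nonresponse with an instrument or shadow variable, and label or target shift. See Tang, Little and Raghunathan [18], D'Haultfœuille [8], Breunig, Mammen and Simoni [3], Li, Miao and Tchetgen Tchetgen [13], and Liu and Guo [14]. It is closely related to instrumental regression, for which see Newey and Powell [15] and Chen and Pouzo [5]. The nonparametric consistency proofs known to us all add a regularity assumption to identification, such as compactness, a source condition, or an approximation rate. The results of Stone [17] and of [9] suggest that such assumptions might be removable. We show that they are not, and we find which assumptions on the bias suffice.

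Let $\mathcal W$ be the class of weights considered possible. Suppose that it is a Borel, or just analytic, subset of $L^1[0,1]$, and that the level sets of $\rho$ have measure zero, as for $\rho(y)=y$. Theorems 1 and 2 prove that the following statements are equivalent.

**(a)** *Some estimator satisfies $\int|\widehat r_n-r|h\to0$ in probability in each complete model with $w\in\mathcal W$.*

**(b)** *Either $\mathcal W$ is uniformly integrable, or there is a sequence $\varepsilon_j\to0$ such that the Haar projections satisfy $\|w-P_jw\|_1=O(\varepsilon_j)$ for each $w\in\mathcal W$.*

Statement (a) asks for no rate and no uniformity. Nevertheless, it fails for the class of all $\omega\sim1$. Thus a known bound on the bias is enough, and so is an unknown positive degree of smoothness of the weight, but an unknown bound is not. Theorem 3 treats estimation of the bias itself and leads to the result on instrumental regression.

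The sufficiency proof is a minimum distance argument of the kind used in [5, 15]. The main contribution is the converse. Its topological viewpoint goes back to Le Cam and Schwartz [12] and Dembo and Peres [7]. Related negative results are Bakushinskii's theorem [2] on regularization with an unknown deterministic noise level, and the untestability of completeness proved by Canay, Santos and Shaikh [4]. Shah and Peters [16] hide dependence in the fine structure of a variable, as we do, to rule out uniformly valid tests of conditional independence. These three results do not exclude pointwise consistent estimation in model (1).

## 2. WAVELETS AND FOUR LEMMAS

We use the Haar multiresolution analysis. On $[0,1]$, let $V_j$ consist of the functions that are constant on the dyadic intervals of length $2^{-j}$, and let $P_j$ average over these intervals. On $\mathbb R^d$, put $\varphi=\mathbf 1_{[0,1)^d}$, $\varphi_{j,k}=2^{jd/2}\varphi(2^j\cdot-k)$ and

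$$Q_jq=\sum_{k\in\Lambda_j}\Big(\int q\varphi_{j,k}\Big)\varphi_{j,k},\qquad \Lambda_j=\mathbb Z^d\cap[-4^j,4^j)^d .$$

Both $P_j$ and $Q_j$ are $L^1$ contractions that converge strongly to the identity. We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $|E|$ for the Lebesgue measure of a set $E$.

Let $\mathcal D$ be the set of almost everywhere positive probability densities on $[0,1]$. The two alternatives in (b) are the following conditions on a class $\mathcal W\subset\mathcal D$.

**Condition U.** $\displaystyle\lim_{t\to\infty}\sup_{w\in\mathcal W}\int_{\{w>t\}}w=0$.

**Condition R.** There are positive numbers $\varepsilon_j\to0$ such that, for every $w\in\mathcal W$,

$$|w|_\varepsilon:=\sup_{j\ge0}\varepsilon_j^{-1}\|w-P_jw\|_1<\infty .$$

We need two classical results, which can be found in [1, Section 5.2].

**Dunford–Pettis theorem.** *A bounded subset of $L^1[0,1]$ is uniformly integrable if and only if every sequence in it has a weakly convergent subsequence.*

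**Splitting lemma.** *Every bounded sequence in $L^1[0,1]$ has a subsequence $(v_k)$ for which there are sets $B_k$ with $|B_k|\to0$ such that $(v_k\mathbf 1_{B_k^c})$ is uniformly integrable.*

Uniform integrability will be used through the inequality

$$\int|uv|\le t\|u\|_1+\|u\|_\infty\int_{\{|v|>t\}}|v|,\qquad t>0.\tag{4}$$

**LEMMA 2.1.** *A set $\mathcal K$ of probability densities on $[0,1]$ is relatively compact in $L^1$ if and only if $\sup_{v\in\mathcal K}\|v-P_jv\|_1\to0$. A class $\mathcal W$ satisfies Condition R if and only if it is a countable union of relatively compact sets.*

*Proof.* Strongly convergent contractions converge uniformly on compact sets. Conversely, if the supremum tends to zero, then $\mathcal K$ is totally bounded because $P_j$ has finite rank.

Under Condition R, the sets $\{w\in\mathcal W:|w|_\varepsilon\le M\}$, $M\in\mathbb N$, are therefore relatively compact, and they cover $\mathcal W$. If $\mathcal W=\bigcup_M\mathcal K_M$ with each $\mathcal K_M$ relatively compact, take

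$$\varepsilon_j=2^{-j}+\sum_{M\ge1}2^{-M}\sup_{v\in\mathcal K_M}\|v-P_jv\|_1 .\qquad\square$$

**LEMMA 2.2.** *If $v_n\to v$ weakly in $L^1[0,1]$, then $\|Tv_n-Tv\|_1\to0$.*

*Proof.* We may assume $v=0$. Let $T_L$ be the operator with kernel $f_L=\min(f,L)\mathbf 1_{\{|x|\le L\}}$. The functions $T_Lv_n$ tend to zero pointwise, are uniformly bounded, and vanish outside a fixed ball. Hence $\|T_Lv_n\|_1\to0$.

Moreover, $\|(T-T_L)v_n\|_1\le\int u_L|v_n|$, where $u_L(y)=\int(f-f_L)\,dx$. We have $0\le u_L\le\|f_Y\|_\infty$ and $\|u_L\|_1\to0$. Since $(v_n)$ is uniformly integrable, (4) gives $\sup_n\int u_L|v_n|\to0$ as $L\to\infty$. $\square$

Recall that a set is *analytic* if it is a continuous image of a Polish space. Borel subsets of $L^1[0,1]$ are analytic. The next lemma is the standard exhaustion argument behind Hurewicz-type theorems; see [10, Section 21].

**LEMMA 2.3.** *Suppose that $\mathcal W$ is analytic and fails Condition R. Then there are a nonempty Polish space $\Theta$ and an $L^1$-continuous map $\theta\mapsto w_\theta\in\mathcal W$ such that*

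$$\{w_\theta:\theta\in O\}\ \text{ is not relatively compact for any nonempty open }O\subset\Theta.\tag{5}$$

*Proof.* Write $\mathcal W$ as a continuous image of a Polish space $\Theta_0$. Call a subset of $\Theta_0$ small if its image satisfies Condition R. By Lemma 2.1, countable unions of small sets are small. As $\Theta_0$ has a countable base, the union $O_0$ of all small open sets is small. Thus $\Theta=\Theta_0\setminus O_0$ is closed and nonempty. If $O$ is open in $\Theta_0$ and $O\cap\Theta$ has a relatively compact image, then $O\subset(O\cap\Theta)\cup O_0$ is small. Hence $O\cap\Theta$ is empty. $\square$

**LEMMA 2.4.** *Let $f_k$ and $f$ be uniformly bounded densities on $[0,1]^{d+1}$, with $f_k\to f$ in the weak-star topology of $L^\infty$. For fixed $n$, every bounded measurable function $S$ of $n$ independent observations satisfies $\mathbb E_{f_k}S\to\mathbb E_fS$.*

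*Proof.* The claim holds when $S$ is a product of $n$ bounded functions of single observations. Such products span a dense subspace of $L^1([0,1]^{n(d+1)})$, and the $n$-fold product densities are uniformly bounded. $\square$

## 3. WAVELET ESTIMATOR AND CONSISTENCY THEOREM

In this section we construct the estimator and prove that either condition is sufficient. Choose $j=j_n$ with $2^{(2d+1)j}\sim n^{1/4}$. For a bounded function $v$ on $[0,1]$, define

$$\widehat T_nv=\sum_{k\in\Lambda_j}\Big[\frac1n\sum_{i=1}^nv(Y_i)\varphi_{j,k}(X_i)\Big]\varphi_{j,k},\qquad \widehat\kappa_n(v)=\frac1n\sum_{i=1}^nv(Y_i).$$

The empirical error in the first equation of (3) is

$$D_n(v)=\|\widehat T_nv-\widehat\kappa_n(v)Q_jh\|_1 .$$

Let $\widehat w_n\in P_j\mathcal W$ minimize, up to $1/n$, the criterion

$$\begin{cases}D_n(v)&\text{under Condition U},\\[2pt] D_n(v)+\lambda_n|v|_\varepsilon,\quad\lambda_n=(\varepsilon_j+n^{-1/8})^{1/2},&\text{under Condition R}.\end{cases}\tag{6}$$

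Both criteria are continuous on the finite-dimensional space $V_j$, so $\widehat w_n$ can be chosen measurably from a countable dense subset of $P_j\mathcal W$. The regression estimator is

$$\widehat r_n=\frac{\widehat T_n(\rho\,\widehat w_n)}{\widehat T_n\widehat w_n},\qquad \frac00:=0.\tag{7}$$

**THEOREM 1.** *Let $\mathcal W$ satisfy Condition U or Condition R. In every model (1) with $w\in\mathcal W$ in which $r$ is identified, and for every $1\le p<\infty$,*

$$\int_{\mathbb R^d}|\widehat r_n-r|^p\,h\to0\quad\text{almost surely and in mean}.$$

*If the model is complete and the criterion for Condition R is used, then also $\|\widehat w_n-w\|_1\to0$ almost surely.*

*Remark 1.* Condition U holds if $\sup\omega/\inf\omega\le C$, or if $\int w\log w\le C$, with one constant $C$ for the whole class. Condition R holds with $\varepsilon_j=1/(j+1)$ for all weights in $\bigcup_{s>0}B^s_{1,\infty}[0,1]$. This covers Hölder functions and functions of bounded variation, with unknown exponents and norms.

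*Remark 2.* No smoothness of $r$ and no lower bound on $h$ is required. If $h$ is unknown but $n$ independent copies of $U$ are available, one may replace $Q_jh$ by its empirical version. The argument for (8) below shows that this changes $D_n$ by $O(n^{-1/8})$ almost surely, uniformly over densities in $V_j$. The theorem therefore remains true.

*Proof.* Let $\Delta_n$ be the supremum, over probability densities $v\in V_j$, of

$$\|\widehat T_nv-Q_jTv\|_1+\|\widehat T_n(\rho v)-Q_jT(\rho v)\|_1+|\widehat\kappa_n(v)-\kappa(v)| .$$

By convexity, it is attained at one of the $2^j$ functions $2^j\mathbf 1_J$, with $J$ a dyadic interval. For such a function, the expression is $2^j$ times a sum of $2\,\mathrm{card}(\Lambda_j)+1$ absolute deviations of empirical means of uniformly bounded variables. There are $O(n^{1/4})$ such means in all. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely all the deviations are eventually at most $n^{-3/8}$. Hence

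$$\Delta_n\lesssim2^{(2d+1)j}n^{-3/8}\lesssim n^{-1/8}.\tag{8}$$

Fix a sample sequence for which (8) holds.

The operator $Lv=Tv-\kappa(v)h$ is bounded, and $Lw=0$ by (3). For densities $v\in V_j$,

$$\big|D_n(v)-\|Q_jLv\|_1\big|\le\Delta_n.\tag{9}$$

In particular, $D_n(P_jw)\lesssim n^{-1/8}+\|P_jw-w\|_1\to0$.

Under Condition U, it follows that $D_n(\widehat w_n)\to0$. Jensen's inequality gives, for $v\in\mathcal W$,

$$\int_{\{P_jv>2t\}}P_jv\le2\int(P_jv-t)_+\le2\int(v-t)_+ .$$

Thus $(\widehat w_n)$ is uniformly integrable.

Under Condition R, we have $|P_jw|_\varepsilon\le|w|_\varepsilon$, since the projections are commuting contractions. Comparing $\widehat w_n$ with $P_jw$ in (6) yields

$$D_n(\widehat w_n)+\lambda_n|\widehat w_n|_\varepsilon\le C\lambda_n^2+\lambda_n|w|_\varepsilon .$$

So $D_n(\widehat w_n)\to0$ again. Moreover, $|\widehat w_n|_\varepsilon$ is bounded, and $(\widehat w_n)$ is relatively compact by Lemma 2.1.

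In either case, every subsequence has a further subsequence along which $\widehat w_n$ converges weakly to a probability density $v$. Lemma 2.2 and (9) give $Lv=0$. Also $\kappa(v)>0$, because $f_Y>0$. Since $r$ is identified, $T(\rho v)=\kappa(v)rh$. By Lemma 2.2 and (8), along this subsequence,

$$\widehat T_n\widehat w_n\to\kappa(v)h,\qquad \widehat T_n(\rho\widehat w_n)\to\kappa(v)rh\qquad\text{in }L^1 .$$

Now $|\widehat r_n|\le\|\rho\|_\infty$ and $\widehat r_n\widehat T_n\widehat w_n=\widehat T_n(\rho\widehat w_n)$. Therefore

$$\kappa(v)\int|\widehat r_n-r|h\le\|\rho\|_\infty\|\widehat T_n\widehat w_n-\kappa(v)h\|_1+\|\widehat T_n(\rho\widehat w_n)-\kappa(v)rh\|_1\to0 .$$

This proves almost sure convergence of the whole sequence for $p=1$. Boundedness of $\widehat r_n$ and $r$ gives the other values of $p$ and convergence in mean.

Finally, in a complete model $Lv=0$ forces $v/\kappa(v)=w/\kappa(w)$, so $v=w$. Under Condition R, relative compactness then gives $\|\widehat w_n-w\|_1\to0$. $\square$

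## 4. CONVERSE THEOREMS

The negative results already hold within the following family of models. For $x\in[0,1]^d$ and $m\ge1$, put $\chi_m(x)=2^{-m-2}\cos(2\pi mx_1)$. Given $w\in\mathcal D$ and a sequence $u=(u_m)$ of measurable functions on $[0,1]$ with $|u_m|\le1$, define

$$f_{w,u}(x,y)=1+\sum_{m\ge1}\chi_m(x)\Big(u_m(y)-\int u_mw\Big),\qquad(x,y)\in[0,1]^{d+1}.\tag{10}$$

Then $1/2\le f_{w,u}\le3/2$, $f_Y=1$, and $Tw=1$ on $[0,1]^d$. So (1) holds with

$$g=wf_{w,u},\qquad\omega=1/w,\qquad\mu=1,\qquad h=\mathbf 1_{[0,1]^d}.$$

We denote this model by $[w,u]$. By orthogonality of the cosines, it is complete if and only if

$$v\in L^1,\quad\int v=0,\quad\int vu_m=0\ \text{ for all }m\quad\Longrightarrow\quad v=0.\tag{11}$$

In this section, estimators are arbitrary and may be randomized. Lemma 2.4 applies to them after integrating out the randomization.

**THEOREM 2.** *Suppose that every level set of $\rho$ has measure zero. Let $\mathcal W\subset\mathcal D$ be analytic and satisfy neither Condition U nor Condition R. Then, for every sequence of estimators $\widetilde r_n$, there is a complete model $[w,u]$ with $w\in\mathcal W$ in which $\int_{[0,1]^d}|\widetilde r_n-r|$ does not tend to zero in probability.*

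*Remark 3.* For $0<a<1$, let $\mathcal W_a$ be the class of continuous densities with $|w-1|\le a$. It fails Condition R. Indeed, given $\varepsilon_j\to0$, choose $j_1<j_2<\cdots$ with $\varepsilon_{j_i}\le4^{-i}$, and put

$$w(y)=1+a\sum_{i\ge1}2^{-i}\sin(2\pi2^{j_i}y).$$

Integration against the $i$-th sine gives $\|w-P_{j_i}w\|_1\ge a2^{-i-1}$, so $|w|_\varepsilon=\infty$.

On the other hand, the weights of the biases $\omega(y)=e^{ty}$, $t\ge0$, fail Condition U. Each of these two classes admits a consistent estimator by Theorem 1, but their union does not. In particular, no estimator is consistent for all complete models with continuous $\omega\sim1$.

*Remark 4.* Monotonicity of $\omega$ is not enough either. The nonincreasing weights fail Condition U, by the exponential example. They also fail Condition R. With $j_i$ as above, the density

$$w=\tfrac12+\sum_{i\ge1}2^{j_i-i}\,\mathbf 1_{[0,2^{-j_i-1})}$$

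satisfies $\|w-P_{j_i}w\|_1\ge2^{-i-1}$, as integration against the $\pm1$-valued Haar function on $[0,2^{-j_i})$ shows.

*Remark 5.* The regression functions of the models (10) are cosine series with coefficients $O(2^{-m})$, uniformly over the family. They lie in a fixed ball of every Besov space. Hence the smoothness assumptions on $r$ used in [6, 11] cannot restore consistency. Assumptions on how the conditional density of $U$ given $V=y$ varies with $y$ would define a different problem, which we do not treat.

The proof combines two effects. When Condition U fails, a change of $f$ on a small set of responses produces a complete model with a different regression function. When Condition R fails, small rapid oscillations let models near the original one imitate this new model at any fixed sample size. We first establish the second effect.

Let $\Theta$ be a nonempty Polish space and let $\theta\mapsto w_\theta\in\mathcal D$ be a continuous map satisfying (5). For $0<\tau\le1$, put

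$$\mathcal C_\tau=\{q\in L^1[0,1]:|q|\le1,\ \|q\|_1\le\tau\},\qquad \Xi=\Theta\times\mathcal C_\tau^{\mathbb N}.$$

With the $L^1$ metric on $\mathcal C_\tau$ and the product topology, $\Xi$ is Polish. A point $\xi=(\theta,u)$ stands for the model $[w_\theta,u]$, with density $f_\xi$, operator $T_\xi$ and regression function $r_\xi$. By (4), each $\int u_mw_\theta$ is continuous in $\xi$. Hence $\xi\mapsto f_\xi$ is continuous into $L^1$.

Let $\psi_1,\psi_2,\dots$ list the indicators of all dyadic subintervals of $[0,1]$.

**LEMMA 4.1.** *The complete models contain a countable intersection of dense open subsets of $\Xi$.*

*Proof.* For $l,N\ge1$, consider the set of points for which $\|u_m-\tau\psi_l\|_1<1/N$ for some $m$. It is open. It is dense because a basic open set restricts only finitely many coordinates. If $\xi$ lies in all these sets and $\int vu_m=0$ for every $m$, then (4) gives $\int v\psi_l=0$ for every $l$. Thus $v=0$, and (11) holds. $\square$

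**LEMMA 4.2.** *Let $\mathcal O\subset\Xi$ be nonempty and open. There are $\eta\in(0,1/2]$, $\delta\in(0,1/4]$, an integer $m_0$ and points $\xi_k=(\theta_k,u^0)\in\mathcal O$ with the following properties.*

(i) *We have $|u_m^0|\le1-\eta$ for all $m$, and $u_m^0=0$ for $m>m_0$. The limits $\ell_m=\lim_k\int u_m^0w_{\theta_k}$ exist.*

(ii) *If $w'\in\mathcal D$ and $u'$ satisfy, for every $m$,*

$$|u_m'|\le1-\eta,\qquad\|u_m'-u_m^0\|_1\le\delta,\qquad\Big|\int u_m'w'-\ell_m\Big|\le\delta,\tag{12}$$

*then $f_{w',u'}$ is the weak-star limit of a sequence of densities $f_\xi$ with $\xi\in\mathcal O$.*

The point of (ii) is that $w'$ need not be close to any $w_\theta$.

*Proof.* Take a point of a basic open subset of $\mathcal O$. Replace its unrestricted coordinates $u_m$ by zero, and multiply the others by a number slightly less than one. This gives a nonempty open set $O\subset\Theta$, a sequence $u^0$ vanishing beyond some $m_0$, and $\eta\in(0,1/2]$ such that $u_m^0\in(1-\eta)\mathcal C_\tau$ and

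$$O\times\Big\{u\in\mathcal C_\tau^{\mathbb N}:\sup_m\|u_m-u_m^0\|_1\le\eta\Big\}\subset\mathcal O.\tag{13}$$

By (5) and Lemma 2.1, there are $b>0$, $j_k\to\infty$ and $\theta_k\in O$ such that $w_k=w_{\theta_k}$ satisfies $\|w_k-P_{j_k}w_k\|_1\ge b$. Define

$$s_k=\operatorname{sign}(w_k-P_{j_k}w_k),\qquad e_k=s_k-P_{j_k}s_k .$$

For every $v\in L^1$ we have $\int e_kv=\int s_k(v-P_{j_k}v)$. Therefore

$$|e_k|\le2,\qquad\int e_kw_k\ge b,\qquad e_k\to0\ \text{ weak-star}.\tag{14}$$

Pass to a subsequence along which the limits $\ell_m$ exist and the splitting lemma holds for $(w_k)$, with sets $B_k$. This gives (i).

By (4), we can choose $\delta\in(0,\eta\tau/2]$ so small that

$$2\delta+\sup_k\int_{B_k^c}|q|w_k\le\frac{b\eta\tau}{4}\qquad\text{whenever }|q|\le2,\ \|q\|_1\le\delta.\tag{15}$$

Now let $w'$ and $u'$ satisfy (12). Put

$$\bar u_{m,k}=u_m'\mathbf 1_{B_k^c}+u_m^0\mathbf 1_{B_k},\qquad t_{m,k}=\frac{\int\bar u_{m,k}w_k-\int u_m'w'}{\int e_kw_k},\qquad u_{m,k}=\bar u_{m,k}-t_{m,k}e_k .$$

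The numerator of $t_{m,k}$ equals

$$\int_{B_k^c}(u_m'-u_m^0)w_k+\Big(\int u_m^0w_k-\ell_m\Big)+\Big(\ell_m-\int u_m'w'\Big).$$

The middle term vanishes for $m>m_0$. So, for large $k$, its modulus is at most $\delta$ for all $m$. By (12), (14) and (15), we then have $|t_{m,k}|\le\eta\tau/4$. Consequently,

$$|u_{m,k}|\le1,\qquad\|u_{m,k}-u_m^0\|_1\le\delta+\frac{\eta\tau}2\le\eta\tau,\qquad\|u_{m,k}\|_1\le\tau .$$

By (13), the point $\xi_k'=(\theta_k,(u_{m,k})_m)$ lies in $\mathcal O$.

The choice of $t_{m,k}$ gives $\int u_{m,k}w_k=\int u_m'w'$. Hence the centring constants in (10) cancel, and

$$f_{\xi_k'}-f_{w',u'}=\sum_m\chi_m(x)\big[(u_m^0-u_m')\mathbf 1_{B_k}-t_{m,k}e_k\big](y).$$

Each bracket is bounded by $2$ and tends to zero weak-star. Since $\sum_m\|\chi_m\|_\infty<\infty$, the sum also tends to zero weak-star. $\square$

*Proof of Theorem 2.* Suppose that $\widetilde r_n$ is consistent in every complete model $[w,u]$ with $w\in\mathcal W$. Norms of functions of $x$ are taken over $[0,1]^d$.

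*Step 1. The parameter space.* As Condition U fails, there are $w_i'\in\mathcal W$ with $\inf_i\int_{\{w_i'>i\}}w_i'>0$. No subsequence of $(w_i')$ is uniformly integrable. By the splitting lemma and the Dunford–Pettis theorem, we may pass to a subsequence and find sets $A_i$ with $|A_i|\to0$ such that

$$w_i'\mathbf 1_{A_i^c}\to w^*\ \text{ weakly},\qquad\gamma_i:=\int_{A_i}w_i'\to\gamma=1-\int w^* .$$

Here $\gamma>0$, since otherwise the subsequence would be uniformly integrable. After a further extraction, $\gamma_i^{-1}\int_{A_i}\rho w_i'$ converges to a number $\rho_0$. Thus

$$\int_{A_i}(\rho-\rho_0)w_i'\to0.\tag{16}$$

Take $\Theta$ from Lemma 2.3 and fix $\theta_0\in\Theta$. Replacing $\Theta$ by an open neighbourhood of $\theta_0$, which is again Polish and satisfies (5), we may assume $\|w_\theta-w_{\theta_0}\|_1\le\gamma/16$ for all $\theta$. By (4), we can then choose $\tau$ so small that

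$$\int|q|w_\theta\le\frac\gamma8,\qquad\int|q|w^*\le\frac\gamma8\qquad(q\in\mathcal C_\tau,\ \theta\in\Theta).\tag{17}$$

This fixes the space $\Xi$.

*Step 2. A false limit.* For $\xi=(\theta,u)\in\Xi$, define

$$r_\xi^*=\rho_0+T_\xi\big((\rho-\rho_0)w^*\big).$$

By (4), the map $\xi\mapsto r_\xi^*$ is continuous into $L^1$. Since $T_\xi w_\theta=1$ and $r_\xi=T_\xi(\rho w_\theta)$,

$$r_\xi^*-r_\xi=T_\xi\big((\rho-\rho_0)(w^*-w_\theta)\big).$$

Now $\rho\ne\rho_0$ almost everywhere, and $\int w^*<1=\int w_\theta$. The argument of $T_\xi$ is therefore nonzero, so

$$r_\xi^*\ne r_\xi\quad\text{whenever the model }\xi\text{ is complete}.\tag{18}$$

Consider the sets

$$\mathcal G_N=\Big\{\xi:\ \mathbb E_\xi\min\big(1,\|\widetilde r_n-r_\xi^*\|_1\big)<\frac1N\ \text{ for some }n\ge N\Big\}.$$

They are open, by continuity of $f_\xi$ and $r_\xi^*$.

*Step 3. Each $\mathcal G_N$ is dense.* Let $\mathcal O$ be a nonempty open set and fix $\xi_0\in\mathcal O$. Shrink $\mathcal O$ so that

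$$\|r_\xi^*-r_{\xi_0}^*\|_1\le\frac1{4N}\qquad(\xi\in\mathcal O),\tag{19}$$

and apply Lemma 4.2. For $m\le m_0$, define

$$u_m^{(i)}=u_m^0\mathbf 1_{A_i^c}+\sigma_{m,i}\mathbf 1_{A_i},\qquad\sigma_{m,i}=\frac1{\gamma_i}\Big(\ell_m-\int_{A_i^c}u_m^0w_i'\Big).$$

For $l\ge1$, put $u_{m_0+l}^{(i)}=\psi_l/i$.

By (17), $\limsup_i|\sigma_{m,i}|\le1/4$. For $m\le m_0$ we also have $\int u_m^{(i)}w_i'=\ell_m$ and $\|u_m^{(i)}-u_m^0\|_1\to0$. Hence $(w_i',u^{(i)})$ satisfies (12) for all large $i$. The model $[w_i',u^{(i)}]$ is complete by (11). Let $f^{(i)}$ be its density. Its regression function is

$$r^{(i)}(x)=\rho_0+\int_0^1(\rho(y)-\rho_0)\,w_i'(y)f^{(i)}(x,y)\,dy.\tag{20}$$

Let $\bar f=1+\sum_{m\le m_0}\chi_m\,(u_m^0-\ell_m)$, which is the uniform limit of the densities $f_{\xi_k}$. Up to a uniform error $O(1/i)$, the density $f^{(i)}(x,y)$ equals $\bar f(x,y)$ for $y\notin A_i$, and equals a uniformly bounded function of $x$ alone for $y\in A_i$. By (16), the contribution of $A_i$ to (20) tends to zero. By weak convergence of $w_i'\mathbf 1_{A_i^c}$, we obtain, uniformly in $x$,

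$$\lim_{i\to\infty}r^{(i)}(x)=\rho_0+\int_0^1(\rho(y)-\rho_0)\,w^*(y)\bar f(x,y)\,dy=\lim_{k\to\infty}r_{\xi_k}^*(x).$$

In view of (19), we can fix a large $i$ with $\|r^{(i)}-r_{\xi_0}^*\|_1<1/(2N)$. The estimator is consistent in the model $[w_i',u^{(i)}]$. So there is $n\ge N$ such that

$$\mathbb E_{f^{(i)}}\min\big(1,\|\widetilde r_n-r_{\xi_0}^*\|_1\big)<\frac1{2N}.$$

By Lemmas 4.2 and 2.4, the same inequality holds for this $n$ with $f^{(i)}$ replaced by some $f_\xi$, $\xi\in\mathcal O$. Then (19) shows that $\xi\in\mathcal G_N$.

*Step 4. Conclusion.* By Baire's theorem and Lemma 4.1, some complete model $\xi$ belongs to every $\mathcal G_N$. In this model, a subsequence of $\widetilde r_n$ converges in probability to $r_\xi^*$. By (18), this contradicts consistency. $\square$

Next we turn to estimation of the bias itself.

**THEOREM 3.** *Let $\mathcal W\subset\mathcal D$ have one of the following properties:*

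(i) *it is analytic and satisfies neither Condition U nor Condition R;*

(ii) *it is closed in $L^1$, convex and not compact.*

*Then no sequence of estimators satisfies $\|\widetilde w_n-w\|_1\to0$ in probability in all complete models $[w,u]$ with $w\in\mathcal W$.*

*Remark 6.* The proof shows that, for closed convex classes, Condition R is equivalent to compactness. For such classes, and $\rho$ as in Theorem 2, the three theorems take a simple form. The regression function can be estimated consistently if and only if $\mathcal W$ is weakly compact. The weight can be estimated consistently in $L^1$ if and only if $\mathcal W$ is compact. For example, the information $1/2\le w\le3/2$ makes (7) consistent, although it does not allow consistent estimation of $w$.

*Proof.* Suppose that such estimators $\widetilde w_n$ exist.

In case (i), take $\rho(y)=y$. Let $\widetilde f_n$ be a histogram on $[0,1]^{d+1}$ with about $\sqrt n$ equal cubic cells, truncated at $3/2$. It is $L^1$-consistent for every density (10). Put $\widetilde r_n(x)=\int y\,\widetilde w_n(y)\widetilde f_n(x,y)\,dy$. By (4),

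$$\|\widetilde r_n-r\|_1\le\frac32\|\widetilde w_n-w\|_1+\iint w\,|\widetilde f_n-f|\to0$$

in probability. This contradicts Theorem 2.

In case (ii), every nonempty relatively open subset of $\mathcal W$ contains a set $(1-t)v+t\mathcal W$ with $t>0$, so it is not relatively compact. By Baire's theorem and Lemma 2.1, Condition R fails. In view of (i), we may assume Condition U. There are then $v_k\in\mathcal W$ and $\beta\in(0,2]$ such that $v_k\to\bar v$ weakly and $\|v_k-\bar v\|_1\ge\beta$. Since $\mathcal W$ is closed and convex, $\bar v\in\mathcal W$.

Take $t=\beta/16$, $\tau=1$, $\Theta=\mathcal W$ and $w_\theta=(1-t)\bar v+t\theta$. Then (5) holds, and $\|w_\theta-\bar v\|_1\le\beta/8$ for all $\theta$. The sets

$$\mathcal H_N=\Big\{\xi\in\Xi:\ \mathbb P_\xi\big(\|\widetilde w_n-\bar v\|_1>\beta/2\big)>\tfrac12\ \text{ for some }n\ge N\Big\}$$

are open. To see that they are dense, apply Lemma 4.2 to a nonempty open set $\mathcal O$. Put $u_m'=u_m^0$ for $m\le m_0$, $u_{m_0+l}'=\delta\psi_l$ for $l\ge1$, and

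$$w'=(1-t)v_k+t\theta_k=w_{\theta_k}+(1-t)(v_k-\bar v)\in\mathcal W .$$

For large $k$, weak convergence of $v_k$ gives (12). The model $[w',u']$ is complete, and

$$\|w'-\bar v\|_1\ge(1-t)\beta-\beta/8\ge3\beta/4 .$$

By consistency in this model, the inequality defining $\mathcal H_N$ holds under $f_{w',u'}$ for some $n\ge N$. Lemmas 4.2 and 2.4 transfer it to a point of $\mathcal O$.

By Baire's theorem and Lemma 4.1, some complete model $\xi=(\theta,u)$ lies in every $\mathcal H_N$. In this model, $\|\widetilde w_n-w_\theta\|_1>3\beta/8$ with probability greater than $1/2$ for infinitely many $n$. This is a contradiction. $\square$

Finally, consider nonparametric instrumental regression. One observes independent copies of $(X,Y,Z)$, with instrument $X\in[0,1]^d$, regressor $Y\in[0,1]$ and outcome $Z$, and seeks the function $w$ in

$$Z=w(Y)+e,\qquad\mathbb E(e\mid X)=0.\tag{21}$$

**COROLLARY.** *Let $\mathcal W$ be as in Theorem 3. No estimator is $L^1$-consistent in probability for all models (21) in which $w\in\mathcal W$, $Z\in\{0,2\}$, and $(X,Y)$ has a complete density with values in $[3/4,5/4]$.*

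*Remark 7.* One may take for $\mathcal W$ all positive continuous densities, or all densities with values in $[1/2,3/2]$. So Stone's universal consistency theorem [17] has no analogue for instrumental regression, even under completeness and with bounded variables. In particular, the compactness assumption in [15] cannot be replaced by a bound.

*Proof.* Start with a sample from a complete model $[w,u]$, and toss a fair coin for each observation. On heads, keep the pair and set $Z=0$. On tails, replace the pair by an independent uniform point of $[0,1]^{d+1}$ and set $Z=2$.

The resulting pair has density $(1+f_{w,u})/2=f_{w,u/2}$. This density takes values in $[3/4,5/4]$ and is complete by (11). For every bounded function $q$,

$$\mathbb E\big[(Z-w(Y))q(X)\big]=\int q-\int q(x)\int w(y)f_{w,u/2}(x,y)\,dy\,dx=0 .$$

Thus (21) holds. A consistent estimator for (21) would give a consistent randomized estimator of $w$ in the models $[w,u]$, contrary to Theorem 3. $\square$
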